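# Estimating the error variance in rough nonparametric regression when the shape of the error distribution is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with $d$ covariates and a regression function of Hölder smoothness $\beta$, the error variance cannot in general be estimated at the root-$n$ rate if $\beta<d/4$. We ask what remains of this barrier when the errors are independent of the covariates, have a finite fourth moment, and have a distribution known up to scale. For every non-normal error distribution, covariate matching gives root-$n$ consistent estimators for all $\beta>0$. We then determine and attain the local asymptotic minimax variance. This part needs a bounded covariate density, finite Fisher information and a condition on the derivatives of the error density; if $d/(2\beta)$ is an integer, it also needs large Hölder constants to be admitted. For logistic and Gumbel errors the minimal variance is an explicit unbounded step function of $\beta$. For Laplace errors it is, for every $\beta>0$, the same as if the regression function were known.

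*AMS 2020 subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Covariate-matched U-statistic, i.i.d. representation, efficient estimator, Bhattacharyya scores, van Trees inequality.

## 1. Introduction

Consider the model $Y=r(X)+\sigma Z$, where the covariate $X$ takes values in $[0,1]^d$ and is independent of the standardized error $Z$. The function $r$ and the scale $\sigma>0$ are unknown, and $\sigma^2$ is to be estimated from $n$ independent copies $(X_i,Y_i)$. We say that $r$ has smoothness $\beta>0$ if it has continuous partial derivatives of order $\lceil\beta\rceil-1$ that are Hölder with exponent $\beta-\lceil\beta\rceil+1$. The smallest Hölder constant is denoted by $|r|_\beta$.

Write $\operatorname{Av}c_{ij}$ for the average of an array over all $i\ne j$. Müller, Schick and Wefelmeyer (2003) proposed the covariate-matched U-statistic

$$U=\operatorname{Av}\tfrac12(Y_i-Y_j)^2W_{ij},\tag{1.1}$$

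whose weights favor pairs with close covariates. For $d=1$, $\beta>1/4$ and a continuous positive covariate density, it has asymptotic variance $\tau^2=\sigma^4(EZ^4-1)$. This is optimal if the error distribution is unknown.

For $d=1$, Shen, Gao, Witten and Han (2020) showed that the root-$n$ rate is unattainable below $1/4$. Aronow and Lopatto (2026) obtained the threshold $d/4$ in all dimensions, allowing the error distribution to depend on the covariate. For estimators below the threshold see also Robins, Li, Tchetgen and van der Vaart (2008) and Dobriban, Mukherjee, Robins and Wang (2026).

The lower bound of Shen et al. uses normal errors, in which a rough regression function can pass for additional noise. Suppose instead that $Z$ has some other known distribution, as in Weibull or log-logistic regression for log lifetimes. Is $d/4$ still a barrier? If not, what does roughness cost?

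The bias of $U$ comes from the identity $E(D+a)^2-ED^2=a^2$, where $D=Z_1-Z_2$. If the distribution of $D$ is known, we can keep the weights and replace the square by a kernel $k$ with $Ek(D+a)=O(|a|^{m+1})$. A kernel that has this property and remains sensitive to scale exists for every $m$, unless $Z$ is normal. So the barrier disappears, and the question becomes one of asymptotic variance.

To describe the answer, let $Z$ have density $f$, with scale score $\ell=-(zf)'/f$ and Bhattacharyya scores $\ell_j=f^{(j)}/f$. Let $s\le\infty$ be the number of consecutive $\ell_1,\ell_2,\dots$ that exist and are square-integrable. Put

$$I_m=\min_{c}E\Big(\ell(Z)-\sum_{j=1}^{\min(m,s)}c_j\ell_j(Z)\Big)^2.\tag{1.2}$$

We assume a finite fourth moment, a bounded covariate density and the regularity Assumption 3 below. We prove that the local asymptotic minimax variance for $\sigma^2$ is then

$$\frac{4\sigma^4}{I_m}\quad\text{with}\quad m=\max\Big(1,\Big\lfloor\frac d{2\beta}\Big\rfloor\Big),\tag{1.3}$$

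and we attain it whenever it is finite. If $d/(2\beta)$ is an integer larger than one, the lower bound needs large Hölder constants. We do not determine the risk for a fixed constant at these values of $\beta$.

For $m=1$, (1.3) is the classical bound for smooth $r$; see Severini and Wong (1992) for the general theory. At each of the values $d/4,d/6,d/8,\dots$ one more score becomes a nuisance direction, until the scores of $f$ run out.

The projection in (1.2) is not new. The scores go back to Bhattacharyya (1946). Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) project on them to reduce incidental parameter bias. Mackey, Syrgkanis and Zadik (2018) found that non-normal noise permits orthogonality of higher order in partially linear models. Jin, Mackey and Syrgkanis (2025) show that the $k$-th cumulant of residuals is affected only to order $k$ by the error in estimating $r$. This already leads to root-$n$ estimators of $\sigma$ for non-normal errors with enough moments.

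What we add is the exact bound (1.3), together with the smoothness needed to attain it. Suppose a score that is orthogonal to order $m$ is applied to residuals from a rate-optimal estimator of $r$. The resulting bias bound $n^{-(m+1)\beta/(2\beta+d)}$ is negligible for $\beta>d/(2m)$. Covariate matching lowers this to $\beta>d/(2m+2)$, and (1.3) shows that this threshold is sharp whenever $I_{m+1}<I_m$.

In Section 2 we change the kernel in (1.1) and obtain an i.i.d. representation under conditions on the weights. In Section 3 we match groups instead of pairs, which covers all $\beta$, all $d$ and all designs. Efficient estimators are constructed in Section 4, and the lower bound is proved in Section 5. In Section 6 we compute (1.3) for four error distributions. All results are asymptotic; we do not study small samples.

## 2. The asymptotic behavior of U-statistics with orthogonal kernels

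Throughout, $m$ is a positive integer and $C$ denotes constants that do not depend on $n$. We write $\mathcal C$ for the infinitely differentiable real functions on $\mathbb R$ with compact support.

ASSUMPTION 1. The distribution $F$ of $Z$ is known, with $EZ=0$, $EZ^2=1$ and $EZ^4<\infty$.

Let $\xi$ be a centered random variable with finite positive variance. We call $\psi\in\mathcal C$ *$m$-orthogonal for $\xi$* if

$$E\psi^{(j)}(\xi)=0,\quad j=0,\dots,m,\qquad\text{and}\qquad E\xi\psi'(\xi)=1.\tag{2.1}$$

We shall repeatedly use the fact that a linear functional which vanishes on the common null space of finitely many others is a linear combination of them. We also need two classical theorems; see Lukacs (1970). By Marcinkiewicz's theorem, a characteristic function $e^Q$ with a polynomial $Q$ has $\deg Q\le2$. By Cramér's theorem, independent summands of a normal variable are normal.

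LEMMA 1. *The functionals $\psi\mapsto E\psi^{(j)}(\xi)$, $j=0,\dots,m$, are linearly independent on $\mathcal C$. An $m$-orthogonal function exists if and only if $m=1$ or $\xi$ is not normal.*

PROOF. Let $\varphi$ be the characteristic function of $\xi$. Any linear relation between the functionals in (2.1) extends to $\psi(x)=e^{itx}$ by smooth truncation and dominated convergence. The relation $\sum c_jE\psi^{(j)}(\xi)=0$ therefore gives $\sum c_j(it)^j\varphi(t)=0$, so all $c_j$ vanish.

If no $m$-orthogonal function exists, then $E\xi\psi'(\xi)=\sum c_jE\psi^{(j)}(\xi)$ on $\mathcal C$ for some constants $c_j$. Hence

$$t\varphi'(t)=\sum_{j=0}^m c_j(it)^j\varphi(t).$$

Setting $t=0$ gives $c_0=0$, so $\varphi=e^Q$ with $\deg Q\le m$. By Marcinkiewicz's theorem, $\xi$ is normal and $m\ge2$. Conversely, for normal $\xi$ we have $E\xi\psi'(\xi)=E\xi^2\,E\psi''(\xi)$, which excludes (2.1) for $m\ge2$. □

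Our estimators solve an equation $S_n(v)=0$ by iteration. Given a preliminary estimator $\tilde\sigma$, we set

$$v_0=\tilde\sigma,\qquad v_{l+1}=v_l\exp S_n(v_l),\qquad\hat\sigma=v_n,\tag{2.2}$$

with $\hat\sigma=0$ if $\tilde\sigma=0$.

LEMMA 2. *Let $u_n(t)=S_n(\sigma e^t)$, and let $\psi\in L_2(F)$ be centered. Suppose that $\tilde\sigma/\sigma=1+o_p(1)$, that $\sup|u_n''|\le C$ with probability tending to one, and that*

$$u_n(0)=\frac1n\sum_{i=1}^n\psi(Z_i)+o_p(n^{-1/2}),\qquad u_n'(0)=-1+o_p(1).$$

*Then*

$$\frac{\hat\sigma^2}{\sigma^2}=1+\frac2n\sum_{i=1}^n\psi(Z_i)+o_p(n^{-1/2}).\tag{2.3}$$

*The conclusion is uniform over any class of models on which the hypotheses are uniform.*

PROOF. On the scale $t=\log(v/\sigma)$, we iterate the map $T(t)=t+u_n(t)$. Let $\eta=1/(4C)$. With probability tending to one,

$$|T'(0)|\le1/4,\qquad|T(0)|\le\eta/2,\qquad|\log(\tilde\sigma/\sigma)|\le\eta.$$

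Then $T$ is a contraction of $[-\eta,\eta]$ into itself with constant $1/2$. Its fixed point satisfies $|t_*|\le2|u_n(0)|=O_p(n^{-1/2})$, and

$$t_*-u_n(0)=T(t_*)-T(0)=T'(0)t_*+O(t_*^2)=o_p(n^{-1/2}).$$

Since $\log(\hat\sigma/\sigma)$ is within $2^{1-n}\eta$ of $t_*$, (2.3) follows. □

The representation (2.3) implies asymptotic normality with variance $4\sigma^4E\psi^2(Z)$.

We impose the conditions of Müller et al. (2003) on the weights. Put $\overline W_i=(n-1)^{-1}\sum_{j\ne i}W_{ij}$.

ASSUMPTION 2. The weights are non-negative, symmetric in $i$ and $j$, and determined by the covariates. They satisfy

$$P(\operatorname{Av}W_{ij}=1)\to1,\qquad\operatorname{Av}W_{ij}^2=o_p(n),\qquad\frac1n\sum_{i=1}^n(\overline W_i-1)^2=o_p(1).$$

The difference $D=Z_1-Z_2$ is symmetric, so the even part of an $m$-orthogonal function for $D$ is again $m$-orthogonal. By Lemma 1 and Cramér's theorem, even $m$-orthogonal functions for $D$ exist for all $m$ unless $Z$ is normal.

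THEOREM 1. *Suppose that Assumptions 1 and 2 hold, that $k$ is even and $m$-orthogonal for $D$, and that*

$$\operatorname{Av}|r(X_i)-r(X_j)|^{m+1}W_{ij}=o_p(n^{-1/2}).\tag{2.4}$$

*Then the estimator (2.2) with $\tilde\sigma^2=U$ and*

$$S_n(v)=\operatorname{Av}k\Big(\frac{Y_i-Y_j}{v}\Big)W_{ij}$$

*satisfies (2.3) with $\psi(z)=2Ek(z-Z)$.*

PROOF. We condition on the covariates and work on the event $\operatorname{Av}W_{ij}=1$. Put $a_{ij}=(r(X_i)-r(X_j))/\sigma$. By (2.4) and Jensen's inequality, $\operatorname{Av}a_{ij}^2W_{ij}$ and $\operatorname{Av}|a_{ij}|W_{ij}$ are $o_p(1)$.

Consider the Hoeffding decomposition

$$k(Z_i-Z_j+a_{ij})=e_{ij}+p_{ij}(Z_i)+p_{ji}(Z_j)+d_{ij},$$

with $e_{ij}=Ek(D+a_{ij})$ and $p_{ij}(z)=Ek(z-Z+a_{ij})-e_{ij}$. Taylor's formula and (2.1) give $|e_{ij}|\le C|a_{ij}|^{m+1}$, so $\operatorname{Av}e_{ij}W_{ij}=o_p(n^{-1/2})$. The $d_{ij}$ are bounded and centered, and they are uncorrelated for different unordered pairs. Thus $\operatorname{Av}d_{ij}W_{ij}$ has conditional variance at most $Cn^{-2}\operatorname{Av}W_{ij}^2=o_p(1/n)$.

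Since $|2p_{ij}-\psi|\le C\min(1,|a_{ij}|)$, the linear terms contribute $n^{-1}\sum(\psi(Z_i)+\zeta_i)$, where the $\zeta_i$ are independent and centered, and

$$|\zeta_i|\le C(|\overline W_i-1|+\Delta_i),\qquad\Delta_i=\frac1{n-1}\sum_{j\ne i}\min(1,|a_{ij}|)W_{ij}.$$

From $\Delta_i\le\overline W_i$ we get $\Delta_i^2\le\Delta_i+\overline W_i|\overline W_i-1|$. The right-hand side has average $o_p(1)$. Hence $n^{-1}\sum\zeta_i=o_p(n^{-1/2})$, and $u_n(0)$ has the required expansion.

For any even function $g$ with $Eg^2(D)<\infty$, the same decomposition shows that

$$\operatorname{Av}g(Z_i-Z_j)W_{ij}=Eg(D)+o_p(1).$$

The function $g(x)=xk'(x)$ is Lipschitz, so this gives $u_n'(0)=-1+o_p(1)$. Taking $g(x)=x^2/2$ and using the triangle inequality gives $U=\sigma^2+o_p(1)$. Finally, $|u_n''|\le\sup|x(xk'(x))'|$. Lemma 2 now applies. □

REMARK 1. Let $d=1$, and let $X$ have a continuous positive density on $[0,1]$. Müller et al. (2003, proof of Theorem 2) verify Assumption 2 for their kernel weights if the bandwidth satisfies $b_n\to0$ and $nb_n/\log n\to\infty$. These weights vanish for $|X_i-X_j|>b_n$. With $b_n=(\log n)^2/n$ and $\beta\le1$, condition (2.4) therefore holds as soon as $\beta>1/(2m+2)$.

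## 3. Matching in groups

Pairs do not exploit smoothness beyond $\beta=1$. We shall see that they can also lose information when the errors are skew. We therefore match groups of slowly growing size.

Let $N=\lceil\log n\rceil$, and divide $[0,1]^d$ into cubes of side $h=1/\lfloor(n/N)^{1/d}\rfloor$. Split the observations in each cube, in the order of their indices, into groups of size $N$ and at most one smaller group. There are at most $2n/N$ groups.

For a group $g$, let $P_g$ be the least squares projection onto the polynomials of degree less than $\beta$, evaluated at the covariates of the group. Its rank is bounded by a constant $q=q(\beta,d)$. Let $P$ be the $n\times n$ matrix with blocks $P_g$. Using $Y$ and $Z$ also for the vectors of responses and errors, set

$$R=Y-PY,\qquad V=PZ.$$

For $\beta\le1$, the residual $R_i$ is the average of the matched differences $Y_i-Y_j$ over the group of $i$. Expectations in this section are conditional on the covariates. Note that $EV_i^2=P_{ii}$.

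Let $\psi$ be $m$-orthogonal for $Z$. The distribution of $Z_i-V_i$ is known, and we recalibrate $\psi$ to it exactly. By Lemma 1 there are $\chi_0,\dots,\chi_m\in\mathcal C$ with $E\chi_l^{(j)}(Z)=\mathbf 1[j=l]$ for $j,l\le m$. Replacing $Z$ by $Z_i-V_i$ changes these expectations, and those of the $\psi^{(j)}$, by at most $CP_{ii}^{1/2}$.

Hence there is a $\gamma>0$ with the following property. For $P_{ii}\le\gamma$ there are unique coefficients $c_{il}$, bounded by $CP_{ii}^{1/2}$, such that $\psi_i=\psi-\sum_lc_{il}\chi_l$ satisfies

$$E\psi_i^{(j)}(Z_i-V_i)=0,\qquad j=0,\dots,m.\tag{3.1}$$

For $P_{ii}>\gamma$ we put $\psi_i=0$. Then (3.1) holds for all $i$, the $\psi_i$ have a common compact support, and

$$\sup|\psi_i^{(j)}-\psi^{(j)}|\le CP_{ii}^{1/2},\qquad j=0,\dots,m+1.\tag{3.2}$$

THEOREM 2. *Suppose that Assumption 1 holds, that $\beta>d/(2m+2)$, and that $\psi$ is $m$-orthogonal for $Z$. Then the estimator (2.2) with*

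$$\tilde\sigma^2=\frac1n\sum_{i=1}^nR_i^2,\qquad S_n(v)=\frac1n\sum_{i=1}^n\psi_i(R_i/v)$$

*satisfies (2.3). For each $H$, this holds uniformly over all covariate values in $[0,1]^d$ and all $(\sigma,r)$ with $|r|_\beta\le H\sigma$.*

PROOF. Write $R_i/\sigma=Z_i-V_i+a_i$, where $a$ is the residual vector of $(r(X_i)/\sigma)_i$. On each cube, $r/\sigma$ is within $Ch^\beta$ of a Taylor polynomial of degree less than $\beta$. Hence, for every group $g$,

$$\sum_{i\in g}a_i^2\le C|g|h^{2\beta}.\tag{3.3}$$

We first remove the $a_i$. Consider

$$B=\sum_{i=1}^n\big(\psi_i(Z_i-V_i+a_i)-\psi_i(Z_i-V_i)\big).$$

Taylor's formula, (3.1) and (3.3) give

$$|EB|\le C\sum_{i=1}^n|a_i|^{m+1}\le Cn(N^{1/2}h^\beta)^{m+1}=o(n^{1/2}),$$

because $(m+1)\beta/d>1/2$. The groups are independent, so

$$\operatorname{Var}B\le C\sum_g\Big(\sum_{i\in g}|a_i|\Big)^2\le CnNh^{2\beta}=o(n).$$

Next we remove the $V_i$. The variables

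$$D_g=\sum_{i\in g}\big(\psi_i(Z_i-V_i)-\psi(Z_i)\big)$$

are independent and centered. Let $Z_g$ be the error vector of the group $g$. By (3.2) and $\sum_{i\in g}P_{ii}\le q$,

$$D_g=-\sum_{i\in g}\psi'(Z_i)V_i+\sum_{i\in g}(\psi_i-\psi)(Z_i)+\rho_g,\qquad|\rho_g|\le C(1+\|P_gZ_g\|^2).$$

The second sum has variance at most $Cq$. The first is bounded in absolute value by $\|P_g\psi'(Z_g)\|\,\|P_gZ_g\|$.

If $\xi$ has i.i.d. centered coordinates, then $E\langle e,\xi\rangle^4\le3E\xi_1^4$ for each unit vector $e$, and hence $E\|P_g\xi\|^4\le3q^2E\xi_1^4$. This applies to $Z_g$, and also to $\psi'(Z_g)$ because $E\psi'(Z)=0$. We conclude that $ED_g^2=\operatorname{Var}D_g\le C$. Thus $E(\sum_gD_g)^2\le Cn/N=o(n)$, which proves the expansion of $u_n(0)$.

The difference between $-u_n'(0)$ and $n^{-1}\sum Z_i\psi'(Z_i)$ is at most

$$\frac Cn\sum_{i=1}^n\big(P_{ii}^{1/2}+|V_i|+|a_i|\big).$$

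This has expectation $O(N^{-1/2}+h^\beta)$, since $\sum P_{ii}\le2qn/N$. So $u_n'(0)=-1+o_p(1)$. Similarly $E\|R/\sigma-Z\|^2=o(n)$, which shows that $\tilde\sigma$ is consistent. By (3.2), $u_n''$ is bounded. All these bounds are uniform, and Lemma 2 completes the proof. □

Lemma 1 now gives the following consequence. It requires no error density and nothing of the covariate distribution.

COROLLARY 1. *Suppose that Assumption 1 holds and $Z$ is not normal. For every $\beta>0$ and every $d$ there is a root-$n$ consistent and asymptotically normal estimator of $\sigma^2$.*

## 4. Construction of efficient estimators

Let $F$ have a density $f$, whose derivatives we take in the sense of distributions. We say that the $j$-th score exists if $f^{(j)}=\ell_jf$ for some $\ell_j\in L_2(F)$. Let $s\le\infty$ be the supremum of those $j$ for which $\ell_1,\dots,\ell_j$ exist.

ASSUMPTION 3. We have $s\ge1$, and $-(zf)'=\ell f$ for some $\ell\in L_2(F)$. If $c_0f+\dots+c_lf^{(l)}=wf$ with $w\in L_2(F)$ and $c_l\ne0$, then $l\le s$.

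The first part says that the Fisher informations for location and scale are finite. The second excludes cancellation between singularities of different derivatives, and is void if $s=\infty$.

For bounded smooth $\psi$ with bounded derivatives, integration by parts and truncation give

$$E\psi\ell=EZ\psi'(Z),\qquad E\psi\ell_j=(-1)^jE\psi^{(j)}(Z),\quad j\le s.\tag{4.1}$$

In particular, all scores are centered. Put $\mu=\min(m,s)$, and let $\mathcal N$ be the span of $1,\ell_1,\dots,\ell_\mu$. Let $\ell_m^*$ be the projection of $\ell$ onto $\mathcal N^\perp$ in $L_2(F)$. Then $I_m=E\ell_m^{*2}$.

LEMMA 3. *Suppose that Assumptions 1 and 3 hold. Then $I_m>0$ if and only if $m=1$ or $Z$ is not normal. In this case $\ell_m^*/I_m$ is an $L_2(F)$-limit of $m$-orthogonal functions for $Z$.*

PROOF. Let $\mathcal A$ consist of the $\psi\in\mathcal C$ with $E\psi^{(j)}(Z)=0$ for $j=0,\dots,m$. By (4.1), $\mathcal N\subset\mathcal A^\perp$.

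Conversely, let $w\in\mathcal A^\perp$. Then $Ew\psi=\sum_{j\le m}c_jE\psi^{(j)}(Z)$ on $\mathcal C$ for some constants $c_j$, which means that $wf=\sum(-1)^jc_jf^{(j)}$. Assumption 3 gives $w\in\mathcal N$. So the closure of $\mathcal A$ is $\mathcal N^\perp$.

On $\mathcal A$ we have $EZ\psi'(Z)=E\psi\ell_m^*$. Thus an $m$-orthogonal function exists exactly when $\ell_m^*\ne0$, and Lemma 1 gives the first claim. For the second, choose $\psi_l\in\mathcal A$ converging to $\ell_m^*/I_m$, and divide by $EZ\psi_l'(Z)$, which tends to one. □

The lemma explains the role of $s$. An orthogonality constraint of order $j>s$ is not continuous in $L_2(F)$, and it can be met at an arbitrarily small cost in variance.

THEOREM 3. *Suppose that Assumptions 1 and 3 hold, that $m$ is as in (1.3), and that $I_m>0$. Then there is an estimator with*

$$\frac{\hat\sigma^2}{\sigma^2}=1+\frac2{nI_m}\sum_{i=1}^n\ell_m^*(Z_i)+o_p(n^{-1/2}).$$

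*For each $H$, this holds uniformly over all designs and all $(\sigma,r)$ with $|r|_\beta\le H\sigma$. In particular, $n^{1/2}(\hat\sigma^2-\sigma^2)$ is asymptotically normal with variance $4\sigma^4/I_m$.*

PROOF. The choice of $m$ ensures $\beta>d/(2m+2)$. Take $m$-orthogonal functions $\psi_l$ converging to $\ell_m^*/I_m$, and let $\hat\sigma_l$ be the corresponding estimators from Theorem 2.

Choose $n_1<n_2<\cdots$ such that, for $n\ge n_l$ and $|r|_\beta\le l\sigma$, the remainder in (2.3) for $\hat\sigma_l$ exceeds $n^{-1/2}/l$ in absolute value with probability at most $1/l$. Use $\hat\sigma_l$ for $n_l\le n<n_{l+1}$. The variance of $n^{-1/2}\sum_i(\psi_l-\ell_m^*/I_m)(Z_i)$ tends to zero as $l\to\infty$, which gives the result. □

REMARK 2. If $s=1$, then $\ell_m^*$ does not depend on $m$. At stage $l$ of the proof we may then use smoothness $1/l$ and order $m=ld$. Any fixed Hölder function satisfies $|r|_{1/l}\le l\sigma$ for all large $l$. So one estimator has asymptotic variance $4\sigma^4/I_1$ for all $\beta>0$ simultaneously.

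For symmetric errors, the U-statistics of Section 2 already come arbitrarily close to this variance.

PROPOSITION 1. *Suppose that Assumptions 1 and 3 hold and $I_m>0$. Let $Z$ be symmetric, with a characteristic function $\varphi$ that is non-zero on a dense set. Then the kernel in Theorem 1 can be chosen so that the asymptotic variance is arbitrarily close to $4\sigma^4/I_m$.*

PROOF. Let $\mathcal K$ consist of the $k\in\mathcal C$ with $Ek^{(j)}(D)=0$ for $j\le m$. Let $\mathcal B$ be the space of functions $\psi(z)=2Ek(z-Z)$ with even $k\in\mathcal K$. These functions are even, and so is $\ell_m^*$. By (4.1), $E\psi\ell=EDk'(D)$. As in Lemma 3, it suffices to show that $\ell_m^*$ lies in the closure of $\mathcal B$. For this we show that every even $w\in\mathcal B^\perp$ belongs to $\mathcal N$.

The functional $k\mapsto Ew(Z_1)k(D)$ vanishes for even $k\in\mathcal K$ and, by symmetry, for all odd $k$. It therefore vanishes on $\mathcal K$, and equals $\sum_{j\le m}c_jEk^{(j)}(D)$ for some constants $c_j$. Extending this identity to $k(x)=e^{itx}$ gives

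$$\varphi(t)\,Ew(Z)e^{itZ}=\sum_{j\le m}c_j(it)^j\varphi(t)^2.$$

By continuity we may cancel one factor $\varphi(t)$. Hence $wf=\sum(-1)^jc_jf^{(j)}$, and $w\in\mathcal N$ by Assumption 3. □

## 5. The lower bound

Fix $\sigma_0>0$ and a function $r_0$ of smoothness $\beta$. Consider the neighborhoods

$$\Theta(\epsilon,H)=\{(\sigma,r):|\sigma-\sigma_0|\le\epsilon,\ \sup|r-r_0|\le\epsilon,\ |r-r_0|_\beta\le H\}.$$

THEOREM 4. *Suppose that Assumptions 1 and 3 hold and that $X$ has a bounded density, which may be known. Let $m$ be as in (1.3), and let $v<4\sigma_0^4/I_m$, with $1/0=\infty$. Then there are finite $H$ and $M$ such that, for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\Theta(\epsilon,H)}E\min\{n(T_n-\sigma^2)^2,M\}\ge v,$$

*where the infimum is over all estimators. Unless $d/(2\beta)$ is an integer larger than one, $H$ may be any positive number.*

If $I_m>0$, the estimator of Theorem 3 has limiting maximal risk at most $4(\sigma_0+\epsilon)^4/I_m$ for all $H$, $M$ and $\epsilon<\sigma_0$. The two theorems together establish (1.3).

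As in Shen et al. (2020), the proof uses random perturbations of $r$ on small cubes. We let the distribution of their amplitudes vary with $\sigma$ in such a way that it removes from $\ell$ its projection onto $\mathcal N$.

PROOF. Subtracting $r_0$ and dividing by $\sigma_0$, we may assume $r_0=0$ and $\sigma_0=1$. Write $\ell_m^*=\ell-\sum_{j\le\mu}c_j\ell_j$. Fix $\eta\in(0,1/2)$ and $T>0$. In this proof, $C$ depends on neither $\eta$ nor $T$.

For $|\theta|\le Tn^{-1/2}$ and large $n$, we shall construct a mixture $Q_\theta$ of sample distributions with parameters $(e^\theta,r)\in\Theta(\epsilon,H)$. Its Fisher information for $\theta$ will satisfy

$$J_n(\theta)\le n(I_m+C\eta).\tag{5.1}$$

We first show that this suffices. Give $\theta$ the density proportional to $\cos^2(\pi n^{1/2}\theta/(2T))$, which has Fisher information $\pi^2n/T^2$. The van Trees inequality (Gill and Levit, 1995) bounds the quadratic Bayes risk from below by the reciprocal of the sum of the prior information and the average of $J_n$. Thus every estimator $\hat\theta$ has

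$$nE(\hat\theta-\theta)^2\ge\frac1{I_m+C\eta+\pi^2/T^2}.$$

Let $T_n'$ be the projection of $T_n$ onto the range of $e^{2\theta}$, and put $\hat\theta=\frac12\log T_n'$. With $M=17T^2$ and large $n$,

$$\min\{n(T_n-e^{2\theta})^2,M\}\ge n(T_n'-e^{2\theta})^2\ge4e^{-4T/\sqrt n}\,n(\hat\theta-\theta)^2.$$

The maximal risk is at least the Bayes risk. The theorem follows by taking $\eta$ small and $T$ large.

If $\mu=1$, no mixing is needed. Take the constant function $r=c_1\theta$. The score of one observation is $\ell-c_1e^{-\theta}\ell_1$, and (5.1) follows.

Now let $\mu\ge2$, so that $\beta\le d/(2\mu)$. Let $\Gamma$ bound the covariate density. Divide $[0,1]^d$ into cubes of side $h=1/\lceil(\Gamma n/\eta)^{1/d}\rceil$. The expected number of covariates in any cube is then at most $\eta$.

Choose a smooth function $b$ with compact support in $(0,1)^d$ and values in $[0,1]$, equal to one on a set of volume at least $1-\eta$. On the cube with lower corner $x_0$, put

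$$r(x)=A\,b((x-x_0)/h).$$

The amplitudes $A$ of different cubes are independent, with a common density $p_\theta$ defined as follows.

Let $u$ be the uniform density on $[-1,1]$. Choose a probability density $w\in\mathcal C$, supported in $(-1,1)$, with $\int(w-u)^2/u\le\eta^2$. Write $u_\delta(a)=u(a/\delta)/\delta$, define $w_\delta$ in the same way, and set

$$p_\theta=u_\delta-\theta\sum_{j=1}^\mu c_jw_\delta^{(j)},\qquad\delta=\Lambda n^{-1/(2\mu)}.$$

On $[-\delta,\delta]$ we have

$$|p_\theta/u_\delta-1|\le2Tn^{-1/2}\sum_{j=1}^\mu|c_j|\,\delta^{-j}\sup|w^{(j)}|.$$

This is at most $\eta$ if the constant $\Lambda$ is large and $n$ is large. Then $p_\theta$ is a probability density, and

$$\int(w_\delta/p_\theta-1)^2p_\theta\le8\eta^2.\tag{5.2}$$

Every realization of $r$ satisfies $\sup|r|\le\delta\to0$ and

$$|r|_\beta=O(\delta h^{-\beta})=O(n^{\beta/d-1/(2\mu)}).$$

This is bounded, and it tends to zero unless $d/(2\beta)=\mu$. So the parameters lie in $\Theta(\epsilon,H)$, with $H$ as claimed.

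It remains to prove (5.1). Given the covariates, the cubes are independent. Consider a cube with $\nu\ge1$ covariates, at which the bump takes the values $b_1,\dots,b_\nu$. Given $A=a$, its responses have density

$$L_\theta(y,a)=\prod_{i=1}^\nu e^{-\theta}f(z_i),\qquad z_i=e^{-\theta}(y_i-ab_i).$$

This is absolutely continuous in $\theta$, with $\partial_\theta L_\theta=L_\theta\sum_i\ell(z_i)$. For $j\le\mu$, Leibniz's rule gives $\partial_a^jL_\theta=(-1)^jB_jL_\theta$, where

$$B_j=e^{-j\theta}\sum_{\alpha_1+\dots+\alpha_\nu=j}\frac{j!}{\alpha_1!\cdots\alpha_\nu!}\prod_{i=1}^\nu b_i^{\alpha_i}\ell_{\alpha_i}(z_i),\qquad\ell_0=1.$$

The $z_i$ are independent with density $f$, and are independent of $A$. The multinomial coefficients sum to $\nu^j$. Hence $EB_j=0$ and $EB_j^2\le C\nu^{2j}$.

Integrating by parts in $a$, we obtain

$$\partial_\theta\int L_\theta p_\theta\,da=\int G\,L_\theta p_\theta\,da,\qquad G=\sum_{i=1}^\nu\ell(z_i)-\frac{w_\delta(a)}{p_\theta(a)}\sum_{j=1}^\mu c_jB_j.$$

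The score of the cube is therefore the conditional expectation of $G$ given the responses. It is centered, and its variance is at most $EG^2$. By (5.2), we always have $EG^2\le C\nu^{2\mu}$. If $\nu=1$ and $b_1=1$, then $B_j=e^{-j\theta}\ell_j(z_1)$, and (5.2) gives $EG^2\le I_m+C\eta$ for large $n$.

We now sum over the cubes and average over the covariates. There are three cases.

1. Cubes with $\nu=1$ and $b_1=1$ contribute at most $n(I_m+C\eta)$.
2. Cubes with $\nu=1$ and $b_1<1$ have expected number at most $n\Gamma\eta$, and contribute at most $Cn\eta$.
3. For a cube with expected count $\lambda\le\eta$, we have
$$E\nu^{2\mu}\mathbf 1[\nu\ge2]\le\sum_{l\ge2}l^{2\mu}\lambda^l/l!\le C\eta\lambda.$$
The expected counts sum to $n$, so cubes with $\nu\ge2$ contribute at most $Cn\eta$.

This proves (5.1). □

## 6. Examples

The information $I_m$ is unchanged by affine transformations of $Z$, since a shift only adds a multiple of $\ell_1$ to $\ell$. We may therefore use unstandardized densities.

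*Normal errors.* Here $\ell=z^2-1=\ell_2$. Thus $I_1=2$, and $I_m=0$ for $m\ge2$. For $\beta<d/4$ and any bounded covariate density, $n$ times the local minimax risk tends to infinity. By Corollary 1, no other distribution satisfying Assumption 1 loses the root-$n$ rate.

*Laplace errors.* For $f(z)=e^{-|z|}/2$ we have $\ell=|z|-1$ and $\ell_1=-\operatorname{sign}z$. A combination of derivatives of highest order $l\ge2$ contains the $(l-2)$-th derivative of a point mass. So Assumption 3 holds with $s=1$.

Since $\ell\perp\ell_1$, we get $I_m=E\ell^2=1$ for all $m$. This is the Fisher information for known $r$. By Remark 2, one estimator attains it for every Hölder function $r$.

*Logistic errors.* Put $x=\tanh(z/2)$, which is uniform on $(-1,1)$. Then $\ell_1=-x$ and $\ell=xz-1$. The recursion $\ell_{j+1}=\ell_j'+\ell_1\ell_j$ shows that $\ell_j$ is a polynomial in $x$ of exact degree $j$. So $s=\infty$, and $\mathcal N$ is spanned by the Legendre polynomials $P_0,\dots,P_m$.

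Legendre's differential equation gives $EzP_l=2/(l(l+1))$ for odd $l$. The three-term recurrence then yields $E\ell P_l=2/((l-1)(l+2))$ for even $l\ge2$, while the odd coefficients vanish. With $EP_l^2=1/(2l+1)$ we obtain

$$I_m=\frac43\sum_{l>m,\ l\text{ even}}\Big(\frac1{(l-1)^2}-\frac1{(l+2)^2}\Big).$$

Thus $I_m\sim2/m^2$, and the bound (1.3) grows like $\sigma^4d^2/(2\beta^2)$ as $\beta\to0$.

*Gumbel errors.* For $f(z)=\exp(-z-e^{-z})$, put $x=e^{-z}$, which is standard exponential. Then $\ell=(x-1)\log x-1$, and $\ell_j$ is again a polynomial in $x$ of exact degree $j$.

The orthonormal Laguerre polynomials satisfy $EL_l\log x=-1/l$ for $l\ge1$. Their recurrence gives $E\ell L_l=1/(l-1)$ for $l\ge2$. Hence

$$I_m=\sum_{l\ge m}\frac1{l^2},$$

and the bound grows like $2\sigma^4d/\beta$.

This example also shows why groups are needed. The functions $\psi$ in Theorem 1 are orthogonal to $\ell_j$ for all odd $j$, because $k$ is even and $D$ is symmetric. But here $\ell_3=x^3-6x^2+7x-1$ and $E\ell_1^*\ell_3=3$. So these functions cannot approximate $\ell_1^*/I_1$.

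TABLE 1. The bound (1.3) divided by $\sigma^4$, computed from the formulas above. The last column gives $\tau^2/\sigma^4$, the corresponding value for $U$ in the range where $U$ satisfies its i.i.d. representation.

| Errors | $\beta>d/4$ | $d/6<\beta\le d/4$ | $d/8<\beta\le d/6$ | $d/10<\beta\le d/8$ | $\tau^2/\sigma^4$ |
|---|---|---|---|---|---|
| Normal | 2.00 | $\infty$ | $\infty$ | $\infty$ | 2.0 |
| Logistic | 2.80 | 22.23 | 22.23 | 58.10 | 3.2 |
| Gumbel | 2.43 | 6.20 | 10.13 | 14.09 | 4.4 |
| Laplace | 4.00 | 4.00 | 4.00 | 4.00 | 5.0 |

At the upper endpoints of the intervals, the entries are limits as the Hölder constant tends to infinity. In particular, the entry for normal errors at $\beta=d/4$ is compatible with the root-$n$ rate for each fixed constant.
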